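Claude

*Autonomous unpublished manuscript*

Research Article

# Homotopy Method for Multiobjective Programming on Compact Regular Sets: Up to Two Added Variables, the Generalized Quasinormal Cone Condition Is Acyclicity

We consider smooth multiobjective programming problems whose feasible set is compact and satisfies the Mangasarian–Fromovitz constraint qualification. We prove that an explicit reformulation with two more variables satisfies the generalized quasinormal cone condition, imposed at every feasible point, if and only if the feasible set has the integral homology of a point. On every such set, a combined homotopy leads with probability one from any interior point to KKT points. On other connected sets, no feasible homotopy with a unique regular start, compact zero sets and continuous dependence on the initial point can lead, locally uniformly, from all interior points to a finite set. We also determine when such a homotopy can lead to a given compact neighborhood retract, for example the KKT set of a polynomial problem.

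## 1. Introduction

Inequalities between vectors are understood componentwise, $|\cdot|$ is the Euclidean norm, and $e=(1,\dots,1)^T$. We write $S^N=\mathbb R^N\cup\{\infty\}$. Smooth means $C^\infty$, and homology has integer coefficients.

The problem studied here is

$$
\text{(MOP)}\qquad \min\ f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0, \tag{1.1}
$$

where $f,g,h$ are smooth maps from an open set $O\subset\mathbb R^n$ to $\mathbb R^p,\mathbb R^m,\mathbb R^s$. Put

$$
\begin{gathered}
\Omega=\{x\in O: g(x)\le0,\ h(x)=0\},\qquad \Omega_0=\{x\in\Omega: g(x)<0\},\qquad \partial\Omega=\Omega\setminus\Omega_0,\\
B(x)=\{i: g_i(x)=0\},\qquad \Lambda^+=\{\lambda\in\mathbb R^p:\lambda\ge0,\ e^T\lambda=1\}.
\end{gathered}
$$

Probability-one homotopy methods go back to Kellogg, Li and Yorke [1] and to Chow, Mallet-Paret and Yorke [2]. Their use on nonconvex feasible sets has rested on a series of geometric hypotheses. Feng, Lin and Yu [3] assumed the *normal cone condition*: the outward normal cone placed at a feasible point contains no other feasible point. The *quasinormal* cone condition [4] replaces the normals by vector fields chosen by the user. The *pseudo* cone condition [5] replaces rays by curves.

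For (MOP), Song and Yao [6] worked under the normal cone condition. Recently Ogunleye, Yao, Zhang and Bui [7] required only that the normal cones at the other feasible points miss the initial point. Zhao, Zhang, Yang and Liu [8] introduced the *generalized quasinormal cone condition*, in which both $\nabla g$ and $\nabla h$ are replaced by auxiliary maps $\eta$ and $\beta$.

These are sufficient conditions. They leave open for which feasible sets the auxiliary maps exist, and how much further the hypothesis can be weakened. We answer the second question, and the first up to the addition of two variables. We assume that $\Omega$ is nonempty and compact and satisfies the Mangasarian–Fromovitz constraint qualification, as the hypotheses of [8] imply. The cone condition is imposed at all feasible points (see Remark 2.2).

When $s=0$, our reformulation is

$$
\min\ f(x)\quad\text{s.t.}\quad g_i(x)-\kappa q\le0,\quad w^2-1-\kappa q\le 0,\quad q:=v-|x|^2-w^2=0, \tag{1.2}
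$$

with two new scalar variables $w,v$ and a large constant $\kappa$. When $s>0$, the reformulation also uses the nearest point projection onto $\{h=0\}$. The results are as follows.

1. The reformulated problem satisfies the generalized quasinormal cone condition if and only if $\Omega$ is *acyclic*, that is, has the homology of a point. The maps $\eta,\beta$ can then be taken polynomial. If $\Omega$ is not acyclic, no feasible set homotopy equivalent to it satisfies the condition (Theorem 3.7).
2. For $s=0$, the variable $w$ can be omitted exactly when $S^n\setminus\Omega$ is contractible (Theorem 3.4).
3. For connected $\Omega$, acyclicity is also necessary for the existence, for every objective, of a *global homotopy* of any form (Theorem 3.7). This means a feasible homotopy with the usual start and compactness properties that depends continuously on an arbitrary interior initial point (Definition 2.4).
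4. A global homotopy leading to a given compact neighborhood retract $K\subset\Omega$ exists if and only if $\Omega$ can be deformed into $K$ after suspension (Theorem 3.6).

Thus the method covers every regular feasible set homeomorphic to a ball, however it is folded. It also covers some sets that are not simply connected, whereas the hypotheses of [3, 6, 7] force contractibility. The necessity statements do not concern homotopies built for one fixed initial point.

The freedom to choose $\beta$, introduced in [8], is what makes (1.2) work. A line through two points of a paraboloid contains no third point of it, so $\beta$ only has to aim at one infeasible point. The other ingredients are classical: the paraboloid lifting of computational geometry [9], the contractibility of the suspension of an acyclic complex, and the Pontryagin–Thom collapse. Our use of the last is close to Dold's fixed point transfer [10].

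Section 2 contains definitions and auxiliary facts, and Section 3 contains the theorems and their proofs. Section 4 gives the resulting algorithm and three examples.

## 2. Some Definitions and Properties

The columns of $\nabla f,\nabla g,\nabla h$ are the gradients of the components. Every feasible set in this paper is assumed to satisfy the following.

**(M)** $\Omega$ is nonempty and compact. For $x\in\Omega$, the relation $\nabla h(x)z+\sum_{i\in B(x)}a_i\nabla g_i(x)=0$ with $a_i\ge0$ forces $z=0$ and $a_i=0$.

*Definition 2.1* (see [8]). The set $\Omega$, with its constraints, satisfies the *generalized quasinormal cone condition* (GQ) if there are $C^2$ vector fields $\eta=(\eta_1,\dots,\eta_m)$ and $\beta=(\beta_1,\dots,\beta_s)$ near $\Omega$ with the following properties, where $\beta^t=(1-t)\nabla h+t\beta$.

(C$_1$) $\Omega_0$ is nonempty and bounded.

(C$_2$) For $x\in\Omega$ and $t\in[0,1]$, the relation
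$$\beta^t(x)z+\sum_{i\in B(x)}\big(a_i\nabla g_i(x)+c_i\eta_i(x)\big)=0,\qquad a_i,c_i\ge0,$$
forces $z=0$ and $a_i=c_i=0$.

(C$_3$) For $x\in\Omega$,
$$\Big\{x+\sum_{i\in B(x)}c_i\eta_i(x)+\beta(x)z:\ c_i\ge0,\ z\in\mathbb R^s\Big\}\cap\Omega=\{x\}.$$

(C$_4$) For $x\in\Omega$, the matrix $\nabla h(x)^T\beta(x)$ is nonsingular.

*Remark 2.2.* When $O=\mathbb R^n$, conditions (C$_1$) and (C$_2$) imply (M). Conversely, (M) implies (C$_1$) by Lemma 2.7 below.

In [8], (C$_3$) is printed for $x\in\partial\Omega$ only, but it is applied at interior points to show that the start system has one solution. We therefore require it on all of $\Omega$, as in [6]. For $s=0$ there is no difference. For $s>0$ the requirement is needed: on the unit circle with $\beta=\nabla h$, the printed condition is vacuous, while the antipode of the initial point also solves the start system.

*Definition 2.3.* For a compact set $A$, let $A^{(\ell)}$ be the one-point compactification of $A\times\mathbb R^\ell$. We say that $\Omega$ *deforms stably* into a compact set $K\subset\Omega$ if, for some $\ell\ge1$, the identity of $\Omega^{(\ell)}$ is homotopic, with $\infty$ fixed, to a map with values in $K^{(\ell)}$.

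*Definition 2.4.* Let $K\subset\Omega$ be nonempty and compact. A *global homotopy from $\Omega$ to $K$* consists of a relatively open set $D\subset\mathbb R^\ell\times\Omega_0\times(0,1]$, a $C^1$ map $H:D\to\mathbb R^\ell$, and a continuous map $\xi:D\to\mathbb R^n$ sending the zeros of $H$ into $\Omega$, such that the following hold.

(H$_1$) For each $y\in\Omega_0$, the map $H(\cdot,y,1)$ has exactly one zero $\omega(y)$. The matrix $\partial H/\partial\omega$ is nonsingular there, and $\xi(\omega(y),y,1)=y$.

(H$_2$) For compact $Q\subset\Omega_0$ and $\varepsilon>0$, the zeros $(\omega,y,t)$ with $y\in Q$ and $t\ge\varepsilon$ form a compact set.

(H$_3$) For compact $Q\subset\Omega_0$, we have $\operatorname{dist}(\xi,K)\to0$ along every sequence of zeros with $y\in Q$ and $t\to0$.

Here $y$ is the initial point and $\xi$ reads off the current feasible point. The unknown $\omega$ may contain any number of multipliers, weights and other auxiliary variables. No particular form of $H$ is assumed.

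**Lemma 2.5** (parametric Sard theorem; see [2]). *Let $F(\alpha,\zeta)$ be a $C^2$ map from an open subset of $\mathbb R^k\times\mathbb R^{\ell+1}$ to $\mathbb R^\ell$. If $0$ is a regular value of $F$, then it is a regular value of $F(\alpha,\cdot)$ for almost every $\alpha$.*

**Lemma 2.6** (see [11, 12]).

(i) *A compact topological manifold with boundary contained in $\mathbb R^n$ is a retract of a neighborhood. Hence sufficiently close maps into it are homotopic.*

(ii) *(Alexander duality.) If $A\subset\mathbb R^N$ is compact, locally contractible and acyclic, then $S^N\setminus A$ is acyclic.*

(iii) *(Hurewicz and Whitehead.) A simply connected acyclic open subset of $S^N$ is contractible.*

(iv) *(Borsuk.) Let $A$ be closed in a compact metric space $X$, and let $C\subset S^N$ be open. A map $A\to C$ extends over $X$ if it is homotopic to one that does.*

We also use the standard results on tubular neighborhoods, smooth approximation, transversality, Morse functions and Brouwer degree [13].

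**Lemma 2.7.** *There is a smooth, compactly supported vector field $d$ on $\mathbb R^n$ such that $\nabla h^Td=0$ near $\Omega$ and $\nabla g_i(x)\cdot d(x)>0$ for $x\in\Omega$, $i\in B(x)$. Its flow satisfies $\varphi_{-\sigma}(\Omega)\subset\Omega_0$ for $\sigma>0$. The set $\Omega$ is a compact topological manifold with boundary $\partial\Omega$.*

*Proof.* By (M) and Motzkin's theorem of the alternative, a suitable vector exists at each point of $\Omega$. Project it onto $\ker\nabla h^T$ at nearby points and combine the local fields by a partition of unity. The backward flow preserves $h$ and strictly decreases the active constraints, which gives the inclusion.

Near $x\in\partial\Omega$, choose coordinates $(a,\sigma)$ on $\{h=0\}$ with $d=\partial/\partial\sigma$. By the implicit function theorem, $\Omega$ is locally $\{\sigma\le\min_{i\in B(x)}\sigma_i(a)\}$ with smooth $\sigma_i$. This set is locally homeomorphic to a half-space. $\square$

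A point $x\in\Omega$ is a *KKT point* with weight $\lambda\in\Lambda^+$ if, for some $u\ge0$ and $z$,

$$
\nabla f(x)\lambda+\nabla g(x)u+\nabla h(x)z=0,\qquad Ug(x)=0,\qquad U=\operatorname{diag}(u). \tag{2.1}
$$

**Lemma 2.8.** *Some smooth scalar objective has only finitely many KKT points on $\Omega$.*

*Proof.* Choose $\gamma>0$ such that $\nabla g_i\cdot d>0$ on $\Omega\cap\{g_i\ge-\gamma\}$ for every $i$. Let $\psi$ be smooth, zero on $(-\infty,-\gamma]$, and have positive derivative elsewhere. Let $f$ be $\sum_i\psi(g_i)$ plus a small generic linear function.

Then $f$ is a Morse function on $\{h=0\}$ near $\Omega$, and $\nabla f\cdot d>0$ on $\partial\Omega$. Multiplying (2.1) by $d$ shows that no KKT point lies on $\partial\Omega$. The remaining KKT points are critical points of a Morse function in a compact set, so there are finitely many. $\square$

*Remark 2.9.* The cone conditions of [3, 6, 7] imply that some $y\in\Omega_0$ is the only KKT point of $|x-y|^2$ on $\Omega$. The construction in Lemma 2.7 then gives an inward vector field along which $|x-y|$ strictly decreases outside a small ball about $y$. Its flow carries $\Omega$ into a coordinate ball of $\Omega_0$. Thus these conditions force $\Omega$ to be contractible.

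## 3. Main Results

We first record what (GQ) gives. Shrink $O$ so that $\eta$ and $\beta$ are defined on it, and fix $\lambda\in\Lambda^+$ and $\alpha\in\mathbb R^n$. For $\omega=(x,u,z)$ in the open set $W=\{x\in O:g(x)<0\}\times\mathbb R^m\times\mathbb R^s$, put

$$
H(\omega,y,t)=\begin{bmatrix}(1-t)\big(\nabla f(x)\lambda+\nabla g(x)u+t\eta(x)u^2+t\alpha\big)+\beta^t(x)z+t(x-y)\\ h(x)\\ Ug(x)+te\end{bmatrix}, \tag{3.1}
$$

where $u^2=(u_1^2,\dots,u_m^2)^T$. At a zero with $t>0$ we have $x\in\Omega_0$ and $u>0$.

This is the homotopy of [8] with a fixed weight and an added vector $\alpha$. The vector is added because $y\in\Omega_0$ supplies only $n-s$ parameters to Sard's theorem. The boundedness and convergence arguments below are essentially those of [8]. We give them because we need uniformity in $y$.

**Lemma 3.1.** *Assume (GQ). Let $\Pi\subset\mathbb R^n\times[0,1]$ be compact, with $y\in\Omega_0$ whenever $(y,1)\in\Pi$. Then the zeros of (3.1) with $(y,t)\in\Pi$ and $t>0$ form a bounded set. Those with $t\ge\varepsilon>0$ form a compact subset of $W\times\Pi$.*

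*Proof.* Take a sequence of zeros with $(x^k,y^k,t_k)\to(x,y,t)$. It suffices to show that $(u^k,z^k)$ is bounded. For $i\notin B(x)$, the number $u_i^k=-t_k/g_i(x^k)$ is bounded.

Put $a^k=(1-t_k)u^k$ and $c^k=(1-t_k)t_k(u^k)^2$. If $(a^k,c^k,z^k)$ were unbounded, we could divide the first block of (3.1) by its norm and pass to a limit, contradicting (C$_2$). So this triple is bounded, and for $t<1$ we are done.

Let $t=1$. Then $(a_i^k)^2=(1-t_k)c_i^k/t_k\to0$ for all $i$, and $c_i^k\to0$ for $i\notin B(x)$. Along a subsequence, the first block gives
$$y=x+\sum_{i\in B(x)}c_i\eta_i(x)+\beta(x)z,\qquad c_i\ge0 .$$
By (C$_3$), $x=y\in\Omega_0$. Hence $B(x)$ is empty and $u^k$ is bounded.

Finally, $Ug(x)=-te$ keeps every $g_i(x)$ away from $0$ when $t\ge\varepsilon$. This proves the compactness assertion. $\square$

**Theorem 3.2.** *Assume (GQ).*

(i) *For every $\alpha$, the map (3.1), with $\xi=x$, is a global homotopy from $\Omega$ to the set of KKT points with weight $\lambda$.*

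(ii) *For every $y\in\Omega_0$ and almost every $\alpha$, the zero set of $H(\cdot,y,\cdot)$ contains a bounded regular curve starting at $(\omega(y),1)$ along which $t\to0$. Every limit point of this curve at $t=0$ solves (2.1).*

(iii) *$\Omega$ is connected.*

*Proof.* (i) At $t=1$ the first block reads $y=x+\beta(x)z$. By (C$_3$) and (C$_4$), $x=y$ and $z=0$, and then $u_i=-1/g_i(y)$.

A vector $(\dot x,\dot u,\dot z)$ in the kernel of the Jacobian satisfies $\dot x+\beta\dot z=0$ and $\nabla h^T\dot x=0$. Hence $\dot z=0$ and $\dot x=0$, and the third block gives $\dot u=0$. This proves (H$_1$).

Lemma 3.1 with $\Pi=Q\times[0,1]$ gives (H$_2$). It also allows passage to the limit $t\to0$ in (3.1), which yields (2.1) and hence (H$_3$). The target set is compact because (M) bounds the multipliers in (2.1).

(ii) At a zero with $0<t<1$, the derivative of $H$ with respect to $(\alpha,x,u)$ is onto. Indeed, $x$ controls the second block, then $u$ controls the third, and $\alpha$ controls the first. By Lemma 2.5 and (H$_1$), for almost every $\alpha$ the zero set is a one-dimensional manifold with exactly one boundary point. The component of this point is a half-line, and its part with $t\ge\varepsilon$ is compact. So $t\to0$ along it. The remaining claims follow from Lemma 3.1.

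(iii) Suppose that $\Omega'\ne\Omega$ is a component. Choose an open set $O'$ with $O'\cap\Omega=\Omega'$, and let $W'=\{\omega\in W:x\in O'\}$. By Lemma 2.7 there are points $y'\in\Omega_0\cap\Omega'$ and $y''\in\Omega_0\setminus\Omega'$. Let $\Pi$ be the polygonal path through
$$(y',1),\quad (y',\tfrac12),\quad (y'',\tfrac12),\quad (y'',1).$$
By Lemma 3.1 the zeros in $W'\times\Pi$ form a compact set. Thus the Brouwer degree of $H(\cdot,y,t)$ on $W'$ is constant along $\Pi$. By (H$_1$) it is $\pm1$ at the first point and $0$ at the last, a contradiction. $\square$

*Remark 3.3.* Fixing $\lambda$ loses nothing in comparison with [8]. The weight equation there is
$$t\big(\lambda_i^{5/2}-(\lambda_i^{(0)})^{5/2}\big)=(1-t)(1-e^T\lambda),\qquad e^T\lambda^{(0)}=1 .$$
For $0<t<1$ it gives every difference $\lambda_i-\lambda_i^{(0)}$ the sign of $-\sum_j(\lambda_j-\lambda_j^{(0)})$. Hence $\lambda=\lambda^{(0)}$ along the path.

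We now construct the auxiliary maps. Let $T=\{X:G_i(X)\le0\text{ for all }i\}\subset\mathbb R^N$ be a feasible set with inequality constraints only, satisfying (M). Choose $\rho\in(0,1]$ such that the $G_i$ are defined on the closed $\rho$-neighborhood of $T$. Let $\kappa>0$ bound all $|\nabla G_i|$ and $\|\nabla^2G_i\|$ there. The *paraboloid lift* of $T$ is

$$
\widehat T=\{(X,v): G_i(X)-\kappa q(X,v)\le0,\ \ q(X,v)=0\},\qquad q(X,v)=v-|X|^2. \tag{3.2}
$$

It is the graph of $|X|^2$ over $T$, and it satisfies (M).

**Theorem 3.4.** *The set $\widehat T$ satisfies (GQ) if and only if $S^N\setminus T$ is contractible. In that case $\eta$ and $\beta$ can be taken polynomial.*

*Proof.* Write $C=S^N\setminus T$. Let $d$ and $\varphi$ be given by Lemma 2.7 for $T$. Steps 1–3 prove sufficiency, and Step 4 proves necessity.

*Step 1: a polynomial vector field.* Suppose that $C$ is contractible. We construct a polynomial map $b:\mathbb R^N\to\mathbb R^N$ such that

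$$
Y-X\ne|Y-X|^2\,b(X)\qquad\text{for all distinct }X,Y\in T, \tag{3.3}
$$
$$
\nabla G_i(X)\cdot b(X)>\kappa/\rho\qquad\text{whenever }X\in T,\ G_i(X)=0. \tag{3.4}
$$

For small $\varepsilon>0$, the map $P(X)=X+\varepsilon d(X)$ sends $\partial T$ into $C$. It is null-homotopic there, so by Lemma 2.6(iv) it extends to $P:T\to C$. Put

$$
b(X)=\frac{P(X)-X}{|P(X)-X|^2},\qquad\text{with } b(X)=0\ \text{ if }P(X)=\infty. \tag{3.5}
$$

This map is continuous. A failure of (3.3) would mean $P(X)=Y\in T$. On $\partial T$ we have $b=d/(\varepsilon|d|^2)$, so (3.4) holds when $\varepsilon$ is small.

The set of pairs $\big(X,(Y-X)/|Y-X|^2\big)$ with distinct $X,Y\in T$ is closed in $T\times\mathbb R^N$. Condition (3.3) says that it misses the compact graph of $b$. So (3.3), like (3.4), survives small uniform perturbations of $b$. By the Weierstrass theorem we may take $b$ polynomial.

With $\theta=2X\cdot b(X)$, define

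$$
\eta_i=\bar\eta:=(b,\theta)\quad\text{for all }i,\qquad \beta=(b,1+\theta). \tag{3.6}
$$

Since $\nabla q=(-2X,1)$, we have $\nabla q\cdot\bar\eta=0$ and $\nabla q\cdot\beta=1$. In particular (C$_4$) holds. Note also that (3.4) gives $|b|>1/\rho\ge1$ on $\partial T$.

*Step 2: condition (C$_3$).* Let $X,Y\in T$ satisfy
$$(Y,|Y|^2)=(X,|X|^2)+c\bar\eta+z\beta,$$
where $c=\sum c_i\ge0$, and $c=0$ if $X\notin\partial T$. Put $\sigma=c+z$. Then $Y=X+\sigma b$, and comparison of the last coordinates gives

$$
z=\sigma^2|b|^2=|Y-X|^2. \tag{3.7}
$$

If $c=0$, then $Y-X=|Y-X|^2b$, so $Y=X$ by (3.3).

If $c>0$, then $G_i(X)=0$ for some $i$, and $\sigma>\sigma^2|b|^2$. Thus $0<\sigma<|b|^{-2}$ and $|Y-X|<1/|b|<\rho$. Taylor's formula gives
$$G_i(Y)\ge\sigma\,\nabla G_i(X)\cdot b-\frac\kappa2\sigma^2|b|^2>\sigma\Big(\frac\kappa\rho-\frac\kappa2\Big)>0,$$
contrary to $Y\in T$.

*Step 3: condition (C$_2$).* Suppose that
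$$z\beta^t+\sum_ia_i\big((\nabla G_i,0)-\kappa\nabla q\big)+c\bar\eta=0,$$
where $i$ runs over the active indices, $a_i\ge0$, and $c=\sum c_i$ with $c_i\ge0$. Multiplication by $\nabla q$ gives

$$
z\big((1-t)|\nabla q|^2+t\big)=\sum_ia_i\big(\kappa(1+4|X|^2)+2X\cdot\nabla G_i\big)\ge0. \tag{3.8}
$$

If no index is active, then $z=0$. Otherwise $z\ge0$, and multiplication by $\bar\eta$ gives
$$zt\big(|b|^2+\theta+\theta^2\big)+\sum_ia_i\,\nabla G_i\cdot b+c|\bar\eta|^2=0 .$$
Since $|b|>1$ and (3.4) holds, every term is nonnegative. Hence $a_i=c_i=0$, and then $z=0$ by (3.8). This proves (GQ).

*Step 4: necessity.* Let $\widehat T$ satisfy (GQ) with arbitrary $\eta,\beta$. By (C$_4$) there are continuous maps $b,b_i:T\to\mathbb R^N$ such that
$$\beta/(\nabla q\cdot\beta)=(b,1+2X\cdot b),\qquad \eta_i\in(b_i,2X\cdot b_i)+\mathbb R\beta .$$
For $X\in\partial T$, let $\Delta(X)$ be the convex hull of the $b_i(X)$ with $G_i(X)=0$. By (C$_2$) at $t=1$, $0\notin\Delta(X)$.

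Put $J_X(a)=X+a/|a|^2$, with $J_X(0)=\infty$ and $J_X(\infty)=X$. If $Y=J_X(a)$ for a nonzero vector $a$, then
$$(Y,|Y|^2)=(X,|X|^2)+|Y-X|^2\,(a,1+2X\cdot a).$$
Hence (C$_3$) implies that $J_X(b(X))\in C$ for all $X\in T$, and that

$$
J_X\big(b(X)+\tau b'\big)\in C\qquad(X\in\partial T,\ b'\in\Delta(X),\ 0\le\tau<\infty). \tag{3.9}
$$

Let $T'=\varphi_{-1}(T)$, a compact subset of $T\setminus\partial T$. For $\gamma>0$ and $X\in\partial T$, let $b^\gamma(X)$ be the average of the $b_i(X)$ with weights $\max\{G_i(X)+\gamma,0\}$. It is continuous in $X$.

We claim that for small $\gamma$ we have $b^\gamma(X)\ne0$ and $J_X(b(X)+\tau b^\gamma(X))\notin T'$ for all $X\in\partial T$ and $\tau\in[0,\infty]$. Otherwise, take counterexamples with $\gamma_k\to0$, $X_k\to X$, $\tau_k\to\tau\in[0,\infty]$ and $b^{\gamma_k}(X_k)\to b'$. Then $b'\in\Delta(X)$, so $b'\ne0$, and $J_X(b(X)+\tau b')\in T'$. This contradicts (3.9) if $\tau<\infty$, and it contradicts $X\notin T'$ if $\tau=\infty$.

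Varying $\tau$ now shows that the inclusion $\partial T\to S^N\setminus T'$ is homotopic to $X\mapsto J_X(b(X))$. By Lemma 2.6(iv), the inclusion extends over $T$. Together with the identity on $C$, this gives a continuous map $S^N\to S^N\setminus T'$.

The set $C$ misses a point of $S^N$, so it can be contracted within $S^N$. Therefore the inclusion $C\to S^N\setminus T'$ is null-homotopic. Its composition with $\varphi_1:S^N\setminus T'\to C$ is homotopic to the identity of $C$ through the maps $\varphi_\sigma$, $0\le\sigma\le1$. Thus $C$ is contractible. $\square$

We return to (MOP). A second variable removes both the equality constraints and the condition on the complement.

Let $M$ be a relatively compact open neighborhood of $\Omega$ in the manifold $\{h=0,\ \operatorname{rank}\nabla h=s\}$. For small $\delta>0$, the map $(y,\nu)\mapsto y+\nu$ is a diffeomorphism from
$$\{(y,\nu): y\in M,\ \nu\in\operatorname{range}\nabla h(y),\ |\nu|<2\delta\}$$
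onto an open set $O_\delta$. Put $\pi(y+\nu)=y$. When $s=0$, we simply take $O_\delta=O$, $\pi(x)=x$ and $\delta=1$. For $X=(x,w)\in O_\delta\times\mathbb R$, define

$$
G_0(X)=|x-\pi(x)|^2+w^2-\delta^2,\qquad G_i(X)=g_i(\pi(x))\quad(1\le i\le m), \tag{3.10}
$$

and let $T=\{X:G(X)\le0\}\subset\mathbb R^{n+1}$. The *lifted problem* is

$$
\text{(LMOP)}\qquad\min\ f(\pi(x))\quad\text{s.t.}\quad(x,w,v)\in\widehat T. \tag{3.11}
$$

For $s=0$ it is (1.2).

**Lemma 3.5.** *The set $T$ satisfies (M) and is homeomorphic to the product of $\Omega$ with a closed ball. A point $(x,w,v)\in\widehat T$ is a KKT point of (LMOP) with weight $\lambda$ if and only if $\pi(x)$ is a KKT point of (MOP) with weight $\lambda$. If $\Omega$ is acyclic, then $S^{n+1}\setminus T$ is contractible.*

*Proof.* Orthonormalize the columns of $\nabla h(y)$. Let $\zeta\in\mathbb R^{s+1}$ consist of the coordinates of $\nu$ in this frame, together with $w$. In the coordinates $(y,\zeta)$, both on $O_\delta\times\mathbb R$ and on the paraboloid above it, the problem reads
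$$\min\ f(y)\quad\text{s.t.}\quad y\in M,\quad g(y)\le0,\quad |\zeta|^2\le\delta^2 .$$
Condition (M) and the KKT property depend only on the restrictions of the data to the manifold defined by the equalities. The multiplier of the last constraint must vanish. This proves the first two assertions.

Let $\Omega$ be acyclic and put $C=S^{n+1}\setminus T$. Let $C_+$, $C_-$ and $C_0$ be the parts of $C$ with $w\ge0$, $w\le0$ and $w=0$, each including $\infty$. Both $T$ and $T\cap\{w=0\}$ are products of $\Omega$ with a ball. By Lemma 2.6(ii), applied in $S^{n+1}$ and in $S^n$, the sets $C$ and $C_0$ are acyclic. In particular $C_0$ is path connected.

If $(x,w)\notin T$ and $|w'|\ge|w|$, then $(x,w')\notin T$. So the maps $(x,w)\mapsto(x,w\pm\sigma)$, $0\le\sigma\le\infty$, contract $C_\pm$ to $\infty$. The sets $C_\pm$ are manifolds with common boundary $C_0$, and van Kampen's theorem shows that $C$ is simply connected. Lemma 2.6(iii) completes the proof. $\square$

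The next theorem concerns homotopies of arbitrary form.

**Theorem 3.6.** *Let $\Omega$ satisfy (M), and let $K\subset\Omega$ be a nonempty compact set that is a retract of a neighborhood in $\Omega$. A global homotopy from $\Omega$ to $K$ exists if and only if $\Omega$ deforms stably into $K$. In that case the inclusion induces a surjection $H_k(K)\to H_k(\Omega)$ for every $k$.*

*Proof. Necessity.* We use the following construction. Let $I$ be a compact interval and let $E\subset\mathbb R^\ell\times\Omega\times I$ be relatively open. Let $(\xi',H'):E\to\Omega\times\mathbb R^\ell$ be continuous, with $H'^{-1}(0)$ compact. Choose a continuous $\chi\ge0$ that has compact support in $E$ and is positive on $H'^{-1}(0)$. The *collapse* is

$$
\Phi_t(y,\omega)=\begin{cases}\big(\xi',\,H'/\chi\big)(\omega,y,t)&\text{if }\chi(\omega,y,t)>0,\\ \infty&\text{otherwise,}\end{cases}\qquad \Phi_t(\infty)=\infty. \tag{3.12}
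$$

It is a homotopy of self-maps of $\Omega^{(\ell)}$, because $H'\ne0$ at the points of $\operatorname{supp}\chi$ where $\chi=0$. The homotopy class of each $\Phi_t$ is independent of the cutoff, since two cutoffs can be joined linearly.

Now let $(H,\xi)$ be a global homotopy. Let $r$ retract an open neighborhood of $\Omega$ in $\mathbb R^n$ onto $\Omega$. Put $j=\varphi_{-1}:\Omega\to\Omega_0$, which is homotopic in $\Omega$ to the identity. Choose a compact neighborhood $V$ of $K$ in $\Omega$ so small that the retraction $V\to K$ is homotopic in $\Omega$ to the inclusion. It suffices to deform $\Omega^{(\ell)}$ into $V^{(\ell)}$.

By (H$_3$) there is $\varepsilon\in(0,1)$ such that $\xi$ lies in the relative interior of $V$ at every zero with $t=\varepsilon$ and initial point in $j(\Omega)$. Take $I=[\varepsilon,1]$ and
$$H'(\omega,y,t)=H(\omega,j(y),t),\qquad \xi'(\omega,y,t)=r\big(\xi(\omega,j(y),t)\big).$$
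Let $E$ be the common domain of these maps, with the points removed at which $t=\varepsilon$ and $\xi'$ is not in the relative interior of $V$. Then $E$ is open and contains all zeros of $H'$, and these form a compact set by (H$_2$). The collapse satisfies $\Phi_\varepsilon\simeq\Phi_1$, and $\Phi_\varepsilon$ has values in $V^{(\ell)}$.

It remains to identify $\Phi_1$. By (H$_1$) and the implicit function theorem, $\bar\omega(y)=\omega(j(y))$ is continuous. Let $A(y)$ be the nonsingular Jacobian at this zero. On a thin tube about the graph of $\bar\omega$, put $\omega_\sigma=\bar\omega(y)+\sigma(\omega-\bar\omega(y))$ and consider the pairs
$$\big(\xi'(\omega_\sigma,y,1),\ \sigma^{-1}H'(\omega_\sigma,y,1)\big),\qquad0<\sigma\le1 .$$
They extend continuously to $\sigma=0$ as $\big(j(y),A(y)(\omega-\bar\omega(y))\big)$. The zero set of the second entry is always the graph of $\bar\omega$. Deforming $j$ to the identity as well, we see that $\Phi_1$ is homotopic to a collapse of
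$$\Theta(y,\omega)=\big(y,\,A(y)(\omega-\bar\omega(y))\big).$$
The map $\Theta$ is a homeomorphism of $\Omega^{(\ell)}$. Replacing $\chi$ by $(1-\sigma)\chi+\sigma$, $0\le\sigma\le1$, deforms its collapse to $\Theta$ itself. Hence $\Phi_\varepsilon\circ\Theta^{-1}$ is homotopic to the identity and has values in $V^{(\ell)}$.

*Sufficiency.* Let $\Phi_t$, $0\le t\le1$, be a homotopy of self-maps of $\Omega^{(\ell)}$ fixing $\infty$, such that $\Phi_0$ has values in $K^{(\ell)}$ and $\Phi_t$ is the identity for $t\ge1/2$. Where $\Phi_t(y,\omega)\ne\infty$, write it as $(\xi,H')$. Let $D$ be the set of such $(\omega,y,t)$ with $y\in\Omega_0$ and $t>0$.

Choose a smooth map $H:D\to\mathbb R^\ell$ with $|H-H'|\le1$ and with $H=H'=\omega$ for $t\ge3/4$. Then (H$_1$) holds. All zeros of $H$ lie in $L=\{|H'|\le1\}$, which is a compact subset of $\mathbb R^\ell\times\Omega\times[0,1]$. The part of $L$ with $y\in Q$ and $t\ge\varepsilon$ lies in $D$, which gives (H$_2$). Since $\xi$ is continuous on $L$ and belongs to $K$ at $t=0$, (H$_3$) holds too.

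We may also choose $H$ with $0$ as a regular value. For almost every $y$ there is then a smooth zero curve from the start to $t=0$, as in Theorem 3.2(ii).

Finally, $A^{(\ell)}=(A\times S^\ell)/(A\times\{\infty\})$ for compact $A$. The Künneth formula gives a natural isomorphism $\widetilde H_{k+\ell}(A^{(\ell)})\cong H_k(A)$. A stable deformation therefore factors the identity of $H_k(\Omega)$ through the map $H_k(K)\to H_k(\Omega)$. $\square$

We can now prove the main theorem.

**Theorem 3.7.** *Let $g,h$ be smooth and let $\Omega$ satisfy (M). The following are equivalent.*

(a) *$\Omega$ is acyclic.*

(b) *The feasible set $\widehat T\subset\mathbb R^{n+2}$ of (LMOP) satisfies (GQ).*

(c) *Some feasible set homotopy equivalent to $\Omega$, in any number of variables, satisfies (M) and (GQ).*

(d) *$\Omega$ is connected, and for every smooth objective $f$ there is a global homotopy from $\Omega$ to the set of KKT points.*

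(e) *$\Omega$ is connected, and there is a global homotopy from $\Omega$ to some finite set.*

*When these hold, the maps $\eta,\beta$ in (b) can be taken polynomial.*

*Proof.* Lemma 3.5 and Theorem 3.4 show that (a) implies (b), with polynomial maps. Since $\widehat T$ is homeomorphic to the product of $\Omega$ with a ball, (b) implies (c).

Assume (b). By Theorem 3.2(iii), $\widehat T$ is connected, and hence so is $\Omega$. Take the homotopy (3.1) for (LMOP), with initial point $(y,0,|y|^2)$ for $y\in\Omega_0$, and put $\xi=\pi(x)$. By Theorem 3.2(i) and Lemma 3.5, it is a global homotopy from $\Omega$ to the KKT set of (MOP). Thus (d) holds.

Applying (d) with all components of $f$ equal to the objective of Lemma 2.8 gives (e).

A finite set is a neighborhood retract and has no homology in positive degrees. So (e) implies (a) by Theorem 3.6.

Finally, let $\Omega'$ be a set as in (c). By Theorem 3.2 it has property (d). The implications (d)$\Rightarrow$(e)$\Rightarrow$(a), applied to $\Omega'$, show that it is acyclic. Hence $\Omega$ is acyclic. $\square$

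**Corollary 3.8.** *Let $\Omega$ satisfy (M) and be acyclic. There are polynomial maps $\eta,\beta$, independent of the objective, with the following property. For every smooth $f$, every $\lambda\in\Lambda^+$, every $y\in\Omega_0$ and almost every $\alpha\in\mathbb R^{n+2}$, the homotopy (3.1) for (LMOP) with initial point $(y,0,|y|^2)$ has a bounded smooth zero curve from its start along which $t\to0$. At every limit point with $t=0$, the point $\pi(x)$ is a KKT point of (MOP) with weight $\lambda$.*

*Proof.* Combine Theorem 3.7, Theorem 3.2(ii) and Lemma 3.5. $\square$

With several objectives the KKT set is usually infinite, and a particular problem may admit a global homotopy on a set that is not acyclic. Theorem 3.6 covers this case.

**Corollary 3.9.** *Let $f,g,h$ be polynomial on $O=\mathbb R^n$, let (M) hold, and let $K$ be the set of all KKT points. A global homotopy from $\Omega$ to $K$ exists if and only if $\Omega$ deforms stably into $K$. None exists if $H_k(\Omega)\ne0$ for some $k>\dim K$.*

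*Proof.* By (M), the set $K$ is nonempty and compact. It is semialgebraic, hence triangulable [14], and so it is a neighborhood retract. Apply Theorem 3.6. $\square$

## 4. Algorithm and Examples

*Algorithm 4.1* (for an acyclic set satisfying (M)).

*Step 1.* Form the functions (3.10) and choose $\rho$ and $\kappa$.

*Step 2.* Find a polynomial map $b$ satisfying (3.3) and (3.4). Define $\eta,\beta$ by (3.6).

*Step 3.* Choose $y\in\Omega_0$, $\lambda\in\Lambda^+$ and a Gaussian random vector $\alpha$. Follow the zero curve of (3.1) for (LMOP) toward $t=0$, for example by the Euler–Newton scheme of [8].

*Step 4.* Return $\pi(x)$.

Steps 1 and 2 are carried out once for a given feasible set. Suppose that $s=0$ and that $g$ is a polynomial map on $\mathbb R^n$ with rational coefficients. Then acyclicity is decidable [14]. With $\rho,\kappa$ rational, conditions (3.3) and (3.4) can be tested by quantifier elimination for each rational polynomial $b$. Since both conditions are open, enumeration of such polynomials completes Step 2 in finite time. We claim no bound on the degree of $b$ or on the length of the path.

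*Example 4.2* (a lifting is needed). Identify $\mathbb R^2$ with $\mathbb C$ and put

$$
\psi(x)=x\exp(-2\mathrm i|x|^2),\qquad g(x)=\tfrac19(\operatorname{Re}\psi(x))^2+(\operatorname{Im}\psi(x))^2-1. \tag{4.1}
$$

The map $\psi$ is a diffeomorphism, so $\Omega=\{g\le0\}$ is a disc wound into a double spiral. It contains every $x$ with $|x|\le3$ and $\psi(x)$ real.

The boundary point $\psi^{-1}(\mathrm i)$ has norm $1$. Every ray from it contains a segment on which $|x|$ increases from $2$ to $3$. On this segment $\arg\psi$ changes by more than $10-\pi>\pi$, so the ray meets $\Omega$ again. Hence no choice of $\eta$ gives (GQ) in the plane.

By Theorem 3.4, the single variable $v=|x|^2$ suffices. For small $\varepsilon>0$, the explicit map
$$P(x)=\psi^{-1}\Big(\frac{(1+\varepsilon)\psi(x)}{1+g(x)}\Big),\qquad P(0)=\infty,$$
gives through (3.5) a continuous $b$ satisfying (3.3) and (3.4). Any sufficiently close polynomial can be used in Step 2.

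*Example 4.3* (noncontractible sets, and the role of $w$). Let $A$ be the two-dimensional complex of the presentation $\langle a,c\mid a^5=c^3=(ac)^2\rangle$. It is acyclic and not simply connected [11, Example 2.38]. Triangulate it, embed it in $\mathbb R^5$, and let $\Omega_1=\{g\le0\}$ be a smooth regular neighborhood, with $0$ a regular value of $g$.

Corollary 3.8 applies to $\Omega_1$. By Remark 2.9, no feasible set of this homotopy type satisfies the conditions of [3, 6, 7].

The complement $S^5\setminus\Omega_1$ is simply connected by general position and acyclic by duality, so it is contractible. Move its closure into $\mathbb R^5$ by an inversion centered in the interior of $\Omega_1$, and call the image $\Omega_2$. This is Newman's construction [15]. The smooth domain $\Omega_2$ is contractible, but $S^5\setminus\Omega_2$ is not simply connected. By Theorem 3.4 its paraboloid lift fails (GQ), while by Theorem 3.7 the problem (1.2) satisfies (GQ). So $w$ cannot be dropped from (1.2) in general. We do not know whether a different lifting with one variable, adapted to the set, always suffices.

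*Example 4.4* (variable weights can be essential). Let

$$
\Omega=\{x\in\mathbb R^2: x_1^2+4x_2^2\ge1,\ |x|^2\le16\},\qquad f_i(x)=|x-a^{(i)}|^2\quad(i=1,2,3), \tag{4.2}
$$

where the $a^{(i)}$ are the vertices of an equilateral triangle inscribed in the circle $|x|=3$.

For a fixed weight $\lambda$, put $a=\sum\lambda_ia^{(i)}$. Every KKT point with this weight is either $a$ or a critical point of $|x-a|^2$ on the inner ellipse. These points form a finite set. Since $H_1(\Omega)\ne0$, Theorem 3.6 shows that no global homotopy leads to the KKT points of any one prescribed weight.

On the other hand, every point of the inner ellipse lies in the triangle. It is therefore a KKT point, with its barycentric coordinates as the weight. The set $\Omega$ deforms radially onto the ellipse. By Theorem 3.6, a global homotopy to the KKT set exists once the final weight may depend on the initial point.
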